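# The Method of Multipliers behind Bregman ADMM: Sharp Step-Size and Condition-Number Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman ADMM alternates over the two blocks of an augmented Lagrangian with penalty $\beta D_h(-y,Ax-b)$ and moves the multiplier along a difference of gradients of the kernel $h$. We ask whether the underlying method of multipliers, which minimizes over both blocks together, converges. We treat problems with coupling terms that have a semiconvex value function and satisfy a Slater-type condition. For globally solved subproblems and $\mu$-strongly convex kernels with $L$-Lipschitz gradient, we find the exact threshold for the multiplier step. Below it the method converges. Above it, some smooth kernel of the class produces a two-cycle on a quadratic program in three variables. On convex problems, for every penalty, the usual unit step is safe if $L/\mu<2$ and can fail if $L/\mu>2$, and some positive step is safe exactly when $L/\mu<4$. Kernels whose divergence contracts under homotheties, such as the Shannon, Burg and log-determinant kernels, escape this restriction. On convex problems their unit-step runs converge while they stay in a compact subset of the kernel's open domain, even if the subproblems are only solved to stationarity. Among separable power kernels, the safe exponents are exactly those in $[0,2]$.

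## Keywords

Bregman Augmented Lagrangian, Method of Multipliers, Coupling Term, Condition Number, Sharp Threshold

## 1. Introduction

This paper concerns the problem

$$\min\ \Phi(x,y):=f(x)+g(y)+H(x,y)\quad\text{s.t.}\quad Ax+y=b,\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $\Phi:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. Given a kernel $h$ with Bregman distance $D_h$ and a penalty $\beta>0$, put

$$\mathcal L^h_\beta(x,y,\lambda)=\Phi(x,y)+\langle\lambda,Ax+y-b\rangle+\beta D_h(-y,Ax-b).$$

For $H=0$, Tan and Guo [2] proposed the Bregman ADMM

$$\begin{cases}x_{k+1}\in\arg\min_x\mathcal L^h_\beta(x,y_k,\lambda_k),\\ y_{k+1}\in\arg\min_y\mathcal L^h_\beta(x_{k+1},y,\lambda_k),\\ \lambda_{k+1}=\lambda_k+\beta\big(\nabla h(Ax_{k+1}-b)-\nabla h(-y_{k+1})\big).\end{cases}\tag{2}$$

A variant with a coupling term and a Euclidean $x$-step is studied in [1]. There $g$ and $H$ are smooth, $f$ is semiconvex, and $h$ is strongly convex with a gradient that is Lipschitz on bounded sets. The condition number of $h$ may be arbitrary, provided the penalties are large.

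Classical ADMM is the alternating version of the Hestenes–Powell method of multipliers. That method is a proximal point iteration on the dual problem, and on convex problems with a multiplier it converges for every penalty [3] [4]. Rockafellar [5] extended the local theory to problems that become convex after augmentation. It is natural to ask whether the same holds for the method of which (2) is the alternating version:

$$\begin{cases}(x_{k+1},y_{k+1})\in\arg\min_{x,y}\mathcal L^h_\beta(x,y,\lambda_k),\\ \lambda_{k+1}=\lambda_k+\tau\beta\big(\nabla h(Ax_{k+1}-b)-\nabla h(-y_{k+1})\big).\end{cases}\tag{3}$$

We have included a step size $\tau>0$. The choice in (2) is $\tau=1$.

To our knowledge, (3) has not been analyzed. The Bregman multiplier methods of [6] [7] [8] apply a Bregman proximal step to the multipliers. The nonquadratic methods of [4] [9] penalize a convex function of the residual. The methods of [10] [11] put a divergence between the two sides of the constraint, but they alternate over the blocks. In (3), the penalty depends on the position as well as the residual, the subproblem can be nonconvex for convex data, and the usual proximal interpretation is unavailable.

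Suppose that the value function of (1) is semiconvex with constant $\omega\ge0$ and that a Slater-type condition holds (Assumption 3.1). Let $h$ range over the $\mu$-strongly convex kernels with $L$-Lipschitz gradient, and put $\kappa=L/\mu>1$. Theorem 3.1 gives a number $\tau^*$ such that (3) converges for $\tau<\tau^*$ and can cycle for $\tau>\tau^*$. For convex problems,

$$\tau^*=\frac{2}{1+\sqrt{\kappa-1}}\quad(\kappa\le2),\qquad\tau^*=2-\frac\kappa2\quad(\kappa\ge2).\tag{4}$$

Thus the classical range $0<\tau<2$ shrinks to $0<\tau<1$ at $\kappa=2$ and is empty from $\kappa=4$ on, whatever the penalty. For $\tau=1$ and general $\omega$, the condition $\tau<\tau^*$ reads

$$\beta\Big(L-\sqrt{2L(L-\mu)}\Big)>2\omega.\tag{5}$$

These are worst-case statements about a class of kernels. Theorem 3.2 gives a geometric condition under which an individual kernel works regardless of its conditioning, for suitably bounded runs with $\tau=1$. Theorem 3.3 shows that this condition is exact for power kernels.

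Section 2 collects definitions and tools. Section 3 contains the convergence proofs and the counterexamples, and Section 4 concludes.

## 2. Preliminaries

For $w=(x,y)$ we write

$$u=Ax-b,\qquad v=-y,\qquad r=u-v,$$

and similarly $u_k,v_k,r_k$ for $w_k$. The indicator function of a set $S$ is $\iota_S$.

**Definition 2.1.** A *kernel* is a strictly convex $C^1$ function $h$ on a nonempty open convex set $C\subset\mathbb R^m$. Its Bregman distance is $D_h(v,u)=h(v)-h(u)-\langle\nabla h(u),v-u\rangle$, and we use the same notation for other differentiable functions. A kernel is *regular* if it is $C^2$ with positive definite Hessian. For $0<\mu<L$, the class $\mathcal K(\mu,L)$ consists of the $\mu$-strongly convex kernels on $\mathbb R^m$ with $L$-Lipschitz gradient.

**Definition 2.2.** An *exact run* is an infinite sequence satisfying (3), where the minimization is over points with $u,v\in C$. For a regular kernel, a *stationary run* uses the same multiplier update but only requires $u_{k+1},v_{k+1}\in C$ and $0\in\partial_w\mathcal L^h_\beta(w_{k+1},\lambda_k)$, with $\partial$ the limiting subdifferential. Exact runs are stationary.

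**Lemma 2.1.** ([12, Theorem 2.1.5], [13, Proposition 12.60])

1) If $\phi$ is convex and differentiable on $\mathbb R^m$ and $D_\phi(u,v)\le\frac\delta2\|u-v\|^2$ for all $u,v$, then $D_\phi(u,v)\ge\frac1{2\delta}\|\nabla\phi(u)-\nabla\phi(v)\|^2$.

2) The conjugate of a proper $T$-strongly convex function is finite and has a $1/T$-Lipschitz gradient.

**Definition 2.3.** Let $q\ge0$. A regular kernel is *$q$-contractive* if

$$D_h\big(z+t(v-z),\,z+t(u-z)\big)\le t^qD_h(v,u)\qquad(z,u,v\in C,\ 0<t\le1).\tag{6}$$

The derivative of the left side at $t=1$ is

$$Q(z;u,v)=\langle\nabla^2h(u)(u-v),u-z\rangle+\langle\nabla h(v)-\nabla h(u),v-z\rangle,\tag{7}$$

which is an affine function of $z\in\mathbb R^m$.

**Lemma 2.2.** Let $h$ be regular.

1) $h$ is $q$-contractive if and only if $Q(z;u,v)\ge qD_h(v,u)$ for all $z,u,v\in C$.

2) Let $h$ be $q$-contractive and let $K\subset C$ be bounded. If $q>0$ or $\overline K\subset C$, there is $\nu>0$ such that $Q(z;u,v)\ge\nu\|u-v\|^2$ for all $z,u,v\in K$.

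**Proof.** 1) Let $F(t)$ be the left side of (6). If (6) holds, then $F'(1)\ge qF(1)$. Conversely, the inequality for $Q$, applied to the contracted pair, gives $tF'(t)\ge qF(t)$. Hence $t^{-q}F(t)$ is nondecreasing.

2) Fix $z_0\in C$. The kernel is strongly convex on the compact convex set $\frac12(z_0+\overline{\operatorname{conv}}K)\subset C$. So (6) with $t=\frac12$ gives $D_h(v,u)\ge\nu_0\|u-v\|^2$ on $K$ for some $\nu_0>0$. By 1), this settles the case $q>0$.

If $\overline K\subset C$, choose $\theta\in(0,1)$ such that $z'=(z-\theta u)/(1-\theta)\in C$ for all $z,u\in K$. Then

$$Q(z;u,v)=\theta Q(u;u,v)+(1-\theta)Q(z';u,v)\ge\theta\langle\nabla h(v)-\nabla h(u),v-u\rangle\ge\theta D_h(v,u).\qquad\square$$

**Remark 2.1.** If $D_h$ is jointly convex, as for the Shannon and von Neumann entropies, then $h$ is $1$-contractive. By Taylor's formula, (6) also follows from

$$t^{2-q}\nabla^2h(z+t(u-z))\preceq\nabla^2h(u)\qquad(z,u\in C,\ 0<t\le1).$$

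For $0\le q\le2$, this holds for the *power kernel*

$$h_q(u)=\sum_i\eta_q(u_i),\qquad\eta_q''(t)=t^{q-2},\qquad C=(0,\infty)^m.$$

It holds with $q=0$ for every logarithmically homogeneous barrier of negative curvature [15], since then $\nabla^2h(tu+(1-t)z)\preceq\nabla^2h(tu)=t^{-2}\nabla^2h(u)$. This includes $-\log\det$ and, by Güler's work [14], all nondegenerate hyperbolic barriers.

On $C=\mathbb R^m$, only quadratic kernels are contractive. Indeed, the nonnegative affine function (7) must have zero slope, which makes $\nabla h$ affine.

## 3. Convergence Analysis

Let $p(r)=\inf\{\Phi(x,y):Ax+y-b=r\}$ be the value function, and let $\Phi^*=p(0)$.

**Assumption 3.1.** For a given $\omega\ge0$:

1) $p_\omega:=p+\frac\omega2\|\cdot\|^2$ is convex;

2) $\Phi^*$ is finite and $0\in\operatorname{ri}\operatorname{dom}p$.

Condition 1) holds whenever $\Phi+\frac\omega2\|r\|^2$ is convex, and in particular with $\omega=0$ for convex $\Phi$. The relative interior condition is automatic when $g$ and $H$ are finite, as in [1].

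Under Assumption 3.1, $p_\omega$ is proper and the multiplier set $\Lambda^*=-\partial p_\omega(0)$ is nonempty. Each $\lambda^*\in\Lambda^*$ satisfies

$$\Phi(w)+\langle\lambda^*,r\rangle+\tfrac\omega2\|r\|^2\ge\Phi^*\quad\text{for all }w.\tag{8}$$

We say that a run **converges** if it has properties 1)–3) of the next lemma.

**Lemma 3.1.** Let Assumption 3.1 hold and let $\{r_k\}$ be bounded. Suppose there are $c>0$, $\gamma\ge0$ and real numbers $a_k$ such that, for all $k\ge0$ and $r\in\mathbb R^m$,

$$a_{k+1}\ge a_k+c\|r_{k+1}\|^2,\tag{9}$$

$$a_k\ge\Phi(w_{k+1})+\langle\lambda_k,r_{k+1}\rangle,\tag{10}$$

$$p(r)+\langle\lambda_{k+1},r\rangle+\gamma\|r\|^2\ge a_k-\gamma\|r_{k+1}\|^2.\tag{11}$$

Then:

1) $\sum_k\|r_k\|^2<\infty$, $\min_{1\le j\le k}\|r_j\|=O(1/k)$, and $|\Phi(w_k)-\Phi^*|=O(\|r_k\|)$.

2) $\operatorname{dist}(\lambda_k,\Lambda^*)\to0$, and every cluster point of $\{w_k\}$ is a global solution of (1).

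3) If (1) has a solution $(x^*,y^*)$ such that $\Phi(x^*,\cdot)$ has a Lipschitz gradient near $y^*$, then $\lambda_k$, $r_k$ and $\Phi(w_k)$ converge R-linearly.

**Proof.** By (11) with $r=0$, the sequence $a_k$ is bounded above. So (9) gives $\sum\|r_k\|^2<\infty$. Using (11) again, $\varepsilon_k:=\Phi^*-a_k$ decreases to a nonnegative limit.

Let $V$ be the span of $\operatorname{dom}p$, which contains every $r_k$. Apply (11) to small positive and negative multiples of a basis of $V$. This shows that the projections $P_V\lambda_k$ are bounded. Now (8), (10) and $a_k\le\Phi^*$ give $|\Phi(w_k)-\Phi^*|=O(\|r_k\|)$ and

$$\varepsilon_k\le\langle\lambda^*-\lambda_k,r_{k+1}\rangle+\tfrac\omega2\|r_{k+1}\|^2\le c_1\|r_{k+1}\|.\tag{12}$$

Thus $\varepsilon_{k+1}\le\varepsilon_k-c\varepsilon_k^2/c_1^2$, and so $\varepsilon_k\le c_1^2/(ck)$. Summing (9) from $k$ to $2k-1$ gives $\min_{k<j\le2k}\|r_j\|\le c_1/(ck)$. This proves 1).

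By (11), any cluster point $\bar\lambda$ of $P_V\lambda_k$ satisfies $p_\omega(r)+\langle\bar\lambda,r\rangle+\gamma\|r\|^2\ge p_\omega(0)$ for all $r$. Convexity gives $\bar\lambda\in\Lambda^*$. Since $\Lambda^*+V^\perp=\Lambda^*$ and $\Phi$ is lower semicontinuous, 2) follows.

For 3), put $\lambda^*=-\nabla_y\Phi(x^*,y^*)$. For small $r$,

$$p(r)\le\Phi(x^*,y^*+r)\le\Phi^*-\langle\lambda^*,r\rangle+c_2\|r\|^2.$$

Hence $V=\mathbb R^m$ and $\Lambda^*=\{\lambda^*\}$. In (11) with index $k-1$, take $r=-\theta(\lambda_k-\lambda^*)$ for a small fixed $\theta>0$. Since $c\|r_k\|^2\le\varepsilon_{k-1}$, we obtain $\|\lambda_k-\lambda^*\|^2\le c_3\varepsilon_{k-1}$. Then (12) and (9) give

$$\varepsilon_{k+1}^2\le\varepsilon_k^2\le c_4\varepsilon_{k-1}\|r_{k+1}\|^2\le c_5\varepsilon_{k-1}(\varepsilon_{k-1}-\varepsilon_{k+1}).$$

So $\varepsilon_{k+1}\le\vartheta\varepsilon_{k-1}$ for some fixed $\vartheta<1$, which proves 3). $\square$

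We now define the threshold. For $0<\mu<L$, put

$$\kappa=\frac L\mu,\qquad\delta=1-\frac1\kappa,\qquad\rho=\frac1\delta-2=\frac{2-\kappa}{\kappa-1},\qquad T=1-\frac\omega{\beta L}.$$

If $T\le0$, set $\tau^*=0$. Otherwise set

$$\tau^*=\begin{cases}2T-\dfrac2{1+\sqrt{1+\rho/T}},&\kappa\le2,\\[3mm]2T-\dfrac\kappa2,&\kappa\ge2.\end{cases}\tag{13}$$

This number comes from a scalar inequality. For $\alpha>0$ and $s\ge0$, define:

| | $\Gamma(s)$ | $\chi(\alpha)$ | $s_\alpha$ |
|---|---|---|---|
| $\kappa\le2$ | $2s-\rho s^2$ | $\alpha(2+\rho\alpha)$ | $\alpha/(1+\rho\alpha)$ |
| $\kappa\ge2$ | $\kappa s$ | $4\alpha/\kappa$ | $\alpha$ |

In both cases, expansion gives

$$(\alpha+s)^2-\chi(\alpha)\Gamma(s)=\alpha^2(1-s/s_\alpha)^2.\tag{14}$$

The function $\chi$ is strictly increasing. For $T>0$, formula (13) says that $\tau^*=2T(1-\alpha^*)$, where $\alpha^*>0$ solves $T\chi(\alpha^*)=1$.

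Dividing $\Phi$, $\omega$ and the multipliers by $\beta L$, and $h$ by $L$, reduces (3) to the case $\beta=L=1$. This leaves $\kappa$, $T$ and $\tau$ unchanged.

The next lemma compares (3) with the classical description of the method of multipliers as gradient ascent on the Euclidean augmented dual [4].

**Lemma 3.2.** Let Assumption 3.1 hold, with $\beta=L=1$, $T>0$ and $h\in\mathcal K(\mu,1)$. Put

$$d(\lambda)=\inf_w\big\{\Phi(w)+\langle\lambda,r\rangle+\tfrac12\|r\|^2\big\}.$$

Every exact run satisfies

$$d(\lambda_{k+1})-d(\lambda_k)\ge\frac{\tau(\tau^*-\tau)}{2T}\,\|\nabla h(u_{k+1})-\nabla h(v_{k+1})\|^2.\tag{15}$$

**Proof.** Drop the index $k+1$ from $w,u,v,r$. We may assume $r\ne0$. Put

$$\phi=\tfrac12\|\cdot\|^2-h,\qquad\Delta=\nabla h(u)-\nabla h(v)\ne0,\qquad e=r-\Delta=\nabla\phi(u)-\nabla\phi(v),\qquad E=D_\phi(v,u).$$

The function $p+\frac12\|\cdot\|^2$ is $T$-strongly convex. By Lemma 2.1, $d$ is finite and $\nabla d$ is $1/T$-Lipschitz. Hence, for every $\xi$,

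$$\Phi(w)+\langle\lambda_k+\xi,r\rangle+\tfrac12\|r\|^2\ge d(\lambda_k+\xi)\ge d(\lambda_k)+\langle\nabla d(\lambda_k),\xi\rangle-\frac{\|\xi\|^2}{2T}.$$

Choosing $\xi=T(\nabla d(\lambda_k)-r)$ gives

$$\mathcal L^h_1(w,\lambda_k)+E\ge d(\lambda_k)+\tfrac T2\|r-\nabla d(\lambda_k)\|^2.$$

The Bregman penalty is everywhere at most the Euclidean one, and $w$ is a global minimizer. So $\mathcal L^h_1(w,\lambda_k)\le d(\lambda_k)$, and therefore

$$T\|r-\nabla d(\lambda_k)\|^2\le2E.\tag{16}$$

By Lemma 2.1, both $D_\phi(v,u)$ and $D_\phi(u,v)$ are at least $\|e\|^2/(2\delta)$. Their sum is $\langle e,r\rangle=\langle e,\Delta\rangle+\|e\|^2$. Consequently

$$\|e\|^2\le(\kappa-1)\langle e,\Delta\rangle,\qquad2E\le2\langle e,\Delta\rangle-\rho\|e\|^2.$$

Let $s=\langle e,\Delta\rangle/\|\Delta\|^2\ge0$. Then $s^2\le\|e\|^2/\|\Delta\|^2\le(\kappa-1)s$. Use the lower bound if $\rho\ge0$ and the upper bound if $\rho<0$. Together with (14), this gives

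$$2E\le\Gamma(s)\|\Delta\|^2\le T(\alpha^*+s)^2\|\Delta\|^2.$$

Since $\langle r,\Delta\rangle=(1+s)\|\Delta\|^2$, inequality (16) yields

$$\langle\nabla d(\lambda_k),\Delta\rangle\ge(1+s)\|\Delta\|^2-(\alpha^*+s)\|\Delta\|^2=\frac{\tau^*}{2T}\|\Delta\|^2.$$

Finally, $d(\lambda_k+\tau\Delta)-d(\lambda_k)\ge\tau\langle\nabla d(\lambda_k),\Delta\rangle-\tau^2\|\Delta\|^2/(2T)$. This proves (15). $\square$

**Theorem 3.1.** Fix $0<\mu<L$, $\omega\ge0$ and $\beta,\tau>0$.

1) If $\tau<\tau^*$, then every exact run converges, for every $h\in\mathcal K(\mu,L)$ and every problem satisfying Assumption 3.1.

2) If $\tau>\tau^*$, there are a $C^\infty$ kernel $h\in\mathcal K(\mu,L)$ and a problem satisfying Assumption 3.1 with an exact run of period two. Its residuals are nonzero and its subproblems have unique minimizers. One can take $n=1$, $m=2$, $f=\iota_{[-1,1]}$, $g=0$, and $H$ quadratic with $H+\frac\omega2\|r\|^2$ convex.

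**Proof.** Normalize $\beta=L=1$.

1) Put $a_k=d(\lambda_k)\le\Phi^*$. Lemma 3.2 and $\|\nabla h(u)-\nabla h(v)\|\ge\mu\|r\|$ give (9). In particular, $\{r_k\}$ is bounded. Inequality (10) follows from $d(\lambda_k)\ge\mathcal L^h_1(w_{k+1},\lambda_k)$. Inequality (11), with $\gamma=\frac12$, follows from $d(\lambda_{k+1})\ge a_k$. Now apply Lemma 3.1.

2) We build a segment along which the penalty is Euclidean except for a narrow dip at each end. The minimizer will jump between the two ends.

*Step 1: parameters.* If $T\le0$, decrease $\omega$ until $0<2T<\tau$. This only strengthens the requirements on the problem, and $\tau>\tau^*$ still holds. Choose $\tau'\le\tau$ with $\max\{\tau^*,0\}<\tau'<2T$, and put

$$\alpha=1-\frac{\tau'}{2T},\qquad s=s_\alpha.$$

Then $0<\alpha<\min\{1,\alpha^*\}$ and $0<s<\kappa-1$. By (14), $\Gamma(s)>T(\alpha+s)^2$. Hence there is $e=(s,s')\in\mathbb R^2$ with

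$$\|e\|^2<(\kappa-1)s,\qquad2s-\rho\|e\|^2>T(\alpha+s)^2.\tag{17}$$

Indeed, take $s'=0$ if $\kappa\le2$, and take $\|e\|^2$ slightly below $(\kappa-1)s$ if $\kappa>2$.

*Step 2: the kernel.* Let $\mathbf i=(1,0)$, $\hat e=e/\|e\|$ and $R=\operatorname{diag}(-1,1)$. For a large $N$ and $t\in[-1,1]$, put

$$u(t)=Nt\,\mathbf i,\qquad r(t)=\big((1+s)t,\ s'\big),\qquad v(t)=u(t)-r(t).$$

Thus $r(1)=\mathbf i+e$. Let $a=\|e\|/\delta$ and $\ell=\langle\hat e,r(1)\rangle$. The first inequality in (17) says that $a<\ell$. Define

$$\zeta(z)=\langle\hat e,z-u(1)\rangle+a,\qquad B=\{z:\zeta(z)\le0,\ \zeta(Rz)\le0\}.$$

Let $\phi$ be the convolution of $\frac\delta2\operatorname{dist}^2(\cdot,B)$ with a radial mollifier of radius $\varepsilon<\min\{a,\ell-a\}$. Then $h=\frac12\|\cdot\|^2-\phi$ is smooth, is invariant under $R$, and belongs to $\mathcal K(\mu,1)$.

For large $N$, the second constraint of $B$ does not affect the distance to $B$ on any neighbourhood of fixed radius of the segment $[0,u(1)]$. There $\phi=\psi\circ\zeta$, where $\psi$ is a mollification of $\sigma\mapsto\frac\delta2\max\{\sigma,0\}^2$ that does not depend on $N$. The function $\psi''$ is nondecreasing, and $\psi$ vanishes on $(-\infty,-\varepsilon]$. On $[\varepsilon,\infty)$, $\psi$ equals $\frac\delta2\sigma^2$ plus a constant of size $O(\varepsilon^2)$.

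Since $\zeta(u(1))=a$ and $\zeta(v(1))=a-\ell$, we have $\nabla\phi(u(1))=e$ and $\nabla\phi(v(1))=0$. Thus

$$\nabla h(u(1))-\nabla h(v(1))=\mathbf i.\tag{18}$$

Put $E(t)=D_\phi(v(t),u(t))$. Then $E(1)=s-\frac\rho2\|e\|^2-O(\varepsilon^2)$. By (17), we can fix $\varepsilon$ so that

$$E(1)>\tfrac T2(\alpha+s)^2.\tag{19}$$

*Step 3: minimization on the segment.* Let $\lambda_0=-\frac\tau2\mathbf i$, and put

$$J(t,v)=\langle\lambda_0,u(t)-v\rangle-\tfrac\omega2\|u(t)-v\|^2+D_h(v,u(t)),\qquad j(t)=J(t,v(t)).$$

Then $j=j_0-E$, where $j_0(t)=-\frac\tau2(1+s)t+\frac T2\|r(t)\|^2$. Completing the square and using $\tau\ge\tau'$ gives

$$j_0(t)-j_0(1)\ge-\tfrac T2(\alpha+s)^2\qquad(t\le1).\tag{20}$$

For $t\in[0,1]$, put $\theta=Ns(1-t)/\|e\|$. Taylor's formula gives

$$E(t)=G\big(a-\theta,\langle\hat e,r(t)\rangle\big),\qquad G(\sigma,l)=l^2\int_0^1(1-\varsigma)\,\psi''(\sigma-\varsigma l)\,d\varsigma.$$

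The function $G$ is smooth and nondecreasing in $\sigma$, and $\partial_\sigma G(a,\ell)=\delta(\ell-a)>0$. Let $\theta_0=a+\varepsilon+\|r(1)\|$. There are two cases.

- If $\theta\le\theta_0$, then $G(a,\ell)-G(a-\theta,\ell)\ge c_1\theta$. Hence $j(t)-j(1)\ge c_1\theta-c_2(1-t)$, where $c_1,c_2>0$ do not depend on $N$.
- If $\theta>\theta_0$, then $E(t)=0$. By (19) and (20), $j(t)-j(1)$ exceeds a positive constant.

For $t<0$, symmetry gives $j(t)=j(-t)+\tau(1+s)|t|$. So we can fix $N$ and $c_3>0$ such that

$$j(t)\ge j(1)+c_3(1-t)\qquad(-1\le t\le1).\tag{21}$$

*Step 4: the quadratic program.* Take $x=t$, $A=N\mathbf i$, $b=0$, $y=-v$, $f=\iota_{[-1,1]}$ and $g=0$. Write $-\nabla_vJ(1,v(1))=(\xi_1,\xi_2)$ and put $\xi(t)=(t\xi_1,\xi_2)$. For $M>0$, define

$$H=\tfrac M2\big\|v-v(t)+\xi(t)/M\big\|^2-\tfrac\omega2\|r\|^2.$$

Assumption 3.1 holds, since $H+\frac\omega2\|r\|^2$ is convex and $p$ is finite everywhere.

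The map $\nabla_vJ$ is globally Lipschitz in $(t,v)$, and $\nabla_vJ(t,v(t))+\xi(t)$ vanishes at $t=1$. So, with $z=v-v(t)$ and a constant $c_4$ independent of $M$, (21) gives

$$\mathcal L^h_1(t,-v,\lambda_0)-\mathcal L^h_1(1,-v(1),\lambda_0)\ge\Big(c_3-\frac{\xi_1^2}M\Big)(1-t)-c_4(1-t)\|z\|+\Big(\frac M2-c_4\Big)\|z\|^2.$$

We have $c_4(1-t)\|z\|\le\frac M4\|z\|^2+2c_4^2(1-t)/M$. For large $M$, the right side is therefore positive unless $(t,z)=(1,0)$. Thus $(1,-v(1))$ is the unique minimizer at $\lambda_0$, and (18) gives $\lambda_1=\frac\tau2\mathbf i=R\lambda_0$.

The construction is invariant under $(t,v,\lambda)\mapsto(-t,Rv,R\lambda)$. Hence the next minimizer is $(-1,-v(-1))$, and $\lambda_2=\lambda_0$. $\square$

**Corollary 3.1.** For $\omega=0$, the threshold is (4). For $\tau=1$, part 1) of Theorem 3.1 applies when (5) holds, and part 2) applies when the opposite strict inequality holds.

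**Proof.** The first claim follows from $T=1$ and $1+\rho=1/(\kappa-1)$.

For the second, put $\sigma=2T-1\le1$, so that (5) reads $\sigma>\sqrt{2\delta}$. We show that $\tau^*-1$ and $\sigma-\sqrt{2\delta}$ have the same sign. If $\sigma\le0$, both are negative. If $\kappa\ge2$, both are negative, except that both vanish when $\kappa=2$ and $\sigma=1$. In the remaining case, $\tau^*-1$ has the sign of

$$T\chi\Big(\frac\sigma{1+\sigma}\Big)-1=\frac{\sigma^2/\delta-2}{2(1+\sigma)}.\qquad\square$$

**Remark 3.1.** If $\kappa>2$ and $\tau=1$, a single convex problem defeats all penalties. Take $\omega=0$, $\tau'=1$ and $e=(\frac12,0)$, which satisfies (17). Carry out Steps 2 and 3, and let $\Phi$ be the indicator of $\{(t,-v(t)):|t|\le1\}$. Assumption 3.1 holds, because $\operatorname{dom}p$ is a segment centred at $0$. Scaling does not change $\Phi$, so (21) gives a two-cycle for every $\beta>0$, started from $\beta\lambda_0$.

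We turn to individual kernels, for which no condition number is assumed.

**Lemma 3.3.** Let $h$ be regular, let $\tau=1$, and let $\Phi+\frac\omega2\|r\|^2$ be convex. For a stationary run, put

$$a_k=\Phi(w_{k+1})+\langle\lambda_k,r_{k+1}\rangle+\omega\|r_{k+1}\|^2.$$

Then, for every $w\in\operatorname{dom}\Phi$,

$$\Phi(w)+\langle\lambda_{k+1},r\rangle+\omega\|r\|^2\ge a_k+\beta Q(u;u_{k+1},v_{k+1})-2\omega\|r_{k+1}\|^2.\tag{22}$$

**Proof.** Write $+$ for the index $k+1$, and let $\Delta=\nabla h(u_+)-\nabla h(v_+)$. Near $w_+$, the augmented Lagrangian is a convex function plus a $C^1$ function. Stationarity and the subgradient inequality give

$$\Phi(w)+\langle\lambda_k,r\rangle\ge\Phi(w_+)+\langle\lambda_k,r_+\rangle-\tfrac\omega2\|r-r_+\|^2+\beta\langle\nabla^2h(u_+)r_+,u_+-u\rangle+\beta\langle\Delta,v-v_+\rangle.$$

Add $\beta\langle\Delta,u-v\rangle$ to both sides. On the left, $\lambda_k$ becomes $\lambda_{k+1}$. On the right, $v$ cancels, and the terms containing $\beta$ sum to $\beta Q(u;u_+,v_+)$. Finally, use $\frac12\|r-r_+\|^2\le\|r\|^2+\|r_+\|^2$. $\square$

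The remaining counterexamples use a common construction. Take $A=I$ and $b=0$, and use the coordinates $(u,v)$. Given a segment $S\subset C\times C$ and an affine function $l$, choose a compact convex set $W\subset C$ with nonempty interior such that $S\subset W\times W$. Put

$$\Phi=l+M\operatorname{dist}(\cdot,S)+\iota_{W\times W}.\tag{23}$$

This problem is convex and satisfies Assumption 3.1 with $\omega=0$. Given finitely many multipliers, take $M$ larger than the Lipschitz constants on $W\times W$ of the smooth parts of the functions $\mathcal L^h_\beta(\cdot,\lambda)$. Projection onto $S$ then strictly decreases these functions at points of $W\times W$ outside $S$. Hence strict local minimizers on $S$, and unique global minimizers on $S$, keep these properties in the full subproblem.

**Theorem 3.2.** Let $h$ be regular and let $\tau=1$.

1) Suppose $h$ is $q$-contractive, and let $K$ and $\nu$ be as in Lemma 2.2. Suppose that Assumption 3.1 holds, that $\Phi+\frac\omega2\|r\|^2$ is convex, and that $u\in\overline C$ on $\operatorname{dom}\Phi$. If $\beta\nu>2\omega$, then every stationary run with $u_k,v_k\in K$ converges. For convex $\Phi$, this covers every $\beta>0$.

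2) Suppose $h$ is not $0$-contractive. Then, for every $\beta>0$, some problem of the form (23) has a periodic stationary run with nonzero residuals, all of whose iterates are strict local minimizers of their subproblems.

**Proof.** 1) Taking $w=w_{k+2}$ in (22) gives (9) with $c=\beta\nu-2\omega$. Inequality (10) is immediate. Since $Q(\cdot;u_{k+1},v_{k+1})\ge0$ on $\overline C$, (22) also gives (11) with $\gamma=2\omega$. Apply Lemma 3.1.

2) By scaling, assume $\beta=1$. By Lemma 2.2, there are $z,u,v\in C$ with $Q:=Q(z;u,v)<0$. Then $u\ne v$. Put $\Delta=\nabla h(u)-\nabla h(v)$. For large integers $N$, the inverse function theorem gives $z_N\to z$ with $\nabla h(z_N)=\nabla h(z)-\Delta/N$. Let $S$ be the segment from $(z_N,z)$ to $(u,v)$, parametrized by $[0,1]$, and let $l$ have slope $-Q/2$ along it.

At $\lambda=0$, the derivative of $\mathcal L^h_1$ along $S$ at $(u,v)$ tends to $Q/2<0$. At $\lambda=j\Delta/N$ with $1\le j\le N$, its derivative at $(z_N,z)$ is

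$$-\frac Q2+\frac jN\langle\Delta,u-v\rangle+o(1)>0,$$

uniformly in $j$. For large $N$, these endpoints are therefore strict local minimizers. Selecting them produces the periodic multiplier sequence $0,\Delta,\frac{N-1}N\Delta,\dots,\frac1N\Delta,0$. $\square$

**Remark 3.2.** By Theorem 3.2 and Remark 2.1, global minimization in Theorem 3.1 cannot be replaced by arbitrary local minimization for any nonquadratic regular kernel on $\mathbb R^m$.

For power kernels, the obstruction persists under global minimization. The resulting interval $[0,2]$ also appears, for a different algorithm, in matrix factorization with these divergences [16].

**Theorem 3.3.** Let $h=h_q$, $\tau=1$ and $\beta>0$. Consider convex problems satisfying Assumption 3.1 for which $u$ and $v$ range over a compact subset of $(0,\infty)^m$ on $\operatorname{dom}\Phi$.

1) If $0\le q\le2$, every stationary run, and hence every exact run, converges.

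2) If $q<0$ or $q>2$, one such problem with $m=2$ has an exact run of period two, with nonzero residuals and unique subproblem minimizers.

**Proof.** Part 1) follows from Theorem 3.2 and Remark 2.1.

For 2), scale to $\beta=1$. Write $\eta=\eta_q$ and $\Delta=\eta'(2)-\eta'(1)$. Let a parameter $z$ tend to $0$ if $q<0$, and to $\infty$ if $q>2$. Since $z^{1-q}\to0$, the equation $\eta'(z+\varrho)-\eta'(z)=\Delta$ eventually has a solution $\varrho>0$, with

$$\varrho\sim\Delta z^{2-q},\qquad\varrho\to0,\qquad\varrho/z\to0.$$

For $t\in[0,1]$, put

$$(u(t),v(t))=t(2,1)+(1-t)(z,z+\varrho),\qquad r(t)=t-(1-t)\varrho,\qquad\pi(t)=D_\eta(v(t),u(t)).$$

Let $S$ consist of the points whose first coordinates are $(u(t),v(t))$ and whose second coordinates are $(u(1-t),v(1-t))$. Take $l=0$ in (23) and $\lambda_0=(0,\Delta)$. On $S$, the subproblem objective is

$$j(t)=\pi(t)+F(1-t),\qquad F(s)=\Delta\,r(s)+\pi(s).$$

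We show that $t=1$ is its unique minimizer.

First, $\pi(t)-\pi(1)\ge c_0(1-t)$ on $[\frac12,1]$ eventually, with $c_0>0$ independent of $z$. For $q<0$, this holds because homogeneity gives $\pi(t)\to t^q\pi(1)$ in $C^1[\frac12,1]$. For $q>2$ and $t\in[\frac12,1]$, we have $r(t)\ge t^2\ge4^{-2(1-t)}$. Also, for $\varsigma\in[0,1]$,

$$u(t)-\varsigma r(t)\ge(2-\varsigma)\big(t+(1-t)z/2\big)\ge(2-\varsigma)(z/2)^{1-t}.$$

Taylor's formula then gives $\pi(t)\ge\big(4^{-4}(z/2)^{q-2}\big)^{1-t}\pi(1)$, which proves the claim.

Second, $F(s)-F(0)\ge-o(1)\,s$ uniformly on $[0,\frac12]$. Note that $F(0)=-D_\eta(z,z+\varrho)<0$, while $F(s)\ge0$ whenever $r(s)\ge0$. So it suffices to consider $s\le\varrho/(1+\varrho)$. There $u,v=z(1+o(1))$ and $|r|\le\varrho$, and

$$F'(s)=(1+\varrho)\big[\Delta+\eta'(u)-\eta'(v)\big]+(2-z)\big[\eta''(u)r-\eta'(u)+\eta'(v)\big].$$

The first bracket is at least $\Delta-(1+o(1))\varrho z^{q-2}=o(1)$. The second term is $O(|2-z|\varrho^2z^{q-3})=O(|2-z|z^{1-q})=o(1)$. This proves the second claim.

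Hence $j(t)>j(1)$ on $[\frac12,1)$ for suitable $z$. For $t<\frac12$, we have $j(t)-j(1-t)=\Delta\,(r(1-t)-r(t))>0$. So $t=1$ is the unique minimizer, and $\lambda_1=\lambda_0+(\Delta,-\Delta)=(\Delta,0)$. Exchanging the two coordinates shows that $\lambda_2=\lambda_0$. $\square$

## 4. Conclusions

The method of multipliers behind Bregman ADMM does not inherit the unconditional convergence of its Euclidean counterpart. Under Assumption 3.1 and exact minimization, its worst-case step threshold over $\mathcal K(\mu,L)$ is (13). On convex problems, the unit step loses its guarantee beyond condition number $2$, and every step loses it from condition number $4$ on. Contractive kernels avoid this restriction for runs that meet the boundedness hypothesis of Theorem 3.2.

Two questions remain open here. We have not decided the boundary case $\tau=\tau^*$. Also, our counterexamples use the coupling term, so the threshold for separable problems may be larger.

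## References

[1] The source paper, on the convergence of a variant Bregman ADMM for two-block linearly constrained nonseparable nonconvex problems.

[2] Tan, L. and Guo, K. (2023) Bregman ADMM: A New Algorithm for Nonconvex Optimization with Linear Constraints. Reference [12] of [1].

[3] Rockafellar, R.T. (1976) Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming. *Mathematics of Operations Research*, 1, 97–116.

[4] Bertsekas, D.P. (1982) *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press.

[5] Rockafellar, R.T. (2023) Convergence of Augmented Lagrangian Methods in Extensions beyond Nonlinear Programming. *Mathematical Programming*, 199, 375–420.

[6] Eckstein, J. (1993) Nonlinear Proximal Point Algorithms Using Bregman Functions, with Applications to Convex Programming. *Mathematics of Operations Research*, 18, 202–226.

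[7] Yan, S. and He, N. (2020) Bregman Augmented Lagrangian and Its Acceleration. arXiv:2002.06315.

[8] Laude, E. (2026) All Roads Lead to Rome: Path-Following Augmented Lagrangian Methods via Bregman Proximal Regularization. arXiv:2602.15710.

[9] Oikonomidis, K.A., Bodard, A., Laude, E. and Patrinos, P. (2023) Global Convergence Analysis of the Power Proximal Point and Augmented Lagrangian Method. arXiv:2312.12205.

[10] Wang, H. and Banerjee, A. (2013) Bregman Alternating Direction Method of Multipliers. arXiv:1306.3203.

[11] Khoo, Y., Tang, T. and Toh, K.-C. (2025) A Bregman ADMM for Bethe Variational Problem. arXiv:2502.04613.

[12] Nesterov, Y. (2004) *Introductory Lectures on Convex Optimization*. Kluwer.

[13] Rockafellar, R.T. and Wets, R.J.-B. (1998) *Variational Analysis*. Springer.

[14] Güler, O. (1997) Hyperbolic Polynomials and Interior Point Methods for Convex Programming. *Mathematics of Operations Research*, 22, 350–377.

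[15] Nesterov, Y. and Tunçel, L. (2014) Local Superlinear Convergence of Polynomial-Time Interior-Point Methods for Hyperbolic Cone Optimization Problems. arXiv:1412.1857.

[16] Févotte, C. and Idier, J. (2011) Algorithms for Nonnegative Matrix Factorization with the β-Divergence. *Neural Computation*, 23, 2421–2456.
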